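# Variance versus regression predictions: a sharp trade-off in estimating counterfactual curves

Claude

*Autonomous unpublished manuscript*

## Abstract

Susmann et al. (2025) estimate a counterfactual curve over $\tau$ visits with $\tau$ pooled regressions. For $n$ subjects, their estimator still uses up to order $n\tau^2$ predictions from these regressions. We determine how far this number can be reduced, for deterministic modified treatment policies with bounded weights and outcomes.

The answer depends on $V$, the mean number of interventions before an outcome, which is at most 1 for static and dynamic regimes. Randomly rounding the cumulative weights leaves the bias unchanged and multiplies the asymptotic variance by at most $(\gamma/2)\coth(\gamma/2)$. It needs at most $2+2V+V/\gamma$ predictions per subject and outcome time on average.

We prove a matching worst-case lower bound for all estimators that access the fitted regressions as a black box. With $K$ predictions per subject and outcome time, the large-sample minimax ratio of mean squared error to the efficiency bound is $1+\{1+o(1)\}V^2/(12K^2)$ when $1+V\ll K\ll\tau$. It has order $V/K$ when $1\le K\le V$. When $0<V\ll\tau$, exact efficiency requires $\{1+o(1)\}n\tau^2/2$ predictions. The cost of fitting is not counted.

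## 1 Introduction

A counterfactual curve gives the mean outcome at each follow-up time under an intervention on a time-varying treatment. Sequentially doubly robust (SDR) estimators attain the efficiency bound for such means while using flexible regressions (Luedtke et al., 2017; Rotnitzky et al., 2017; Díaz et al., 2023). A full curve involves one regression function for each pair of a visit and a later outcome time. Susmann et al. (2025) fit this triangular array with $\tau$ pooled regressions, and Díaz (2026) carries pooling over to informative missingness.

Pooling reduces the number of fits, but the estimator still evaluates the whole array along each subject's history. Its work is therefore quadratic in $\tau$, although the size of the data is linear in $\tau$. We ask whether statistical efficiency requires this.

We show that near-efficiency is often much cheaper. For any static or dynamic regime, seven predictions per subject and outcome time bring the variance within 1% of the bound, whatever the value of $\tau$. In the worst case, however, exact efficiency needs essentially the whole array. For policies that intervene at a constant fraction of visits, even coming within a constant factor of the bound has quadratic worst-case cost. These lower bounds cover all estimators with black-box access to the regressions. They allow known weights, adaptive requests, and linear combinations across outcome times at the price of a single prediction.

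Earlier work reduces computation in other ways. Coarsening the time grid can introduce asymptotic bias (Adams et al., 2020). Yin et al. (2026) subsample rows in iterated regression for rare outcomes and establish consistency. We know of no earlier lower bound on the number of predictions needed for a given efficiency.

Several of our tools come from other areas:

- Discretizing a stochastic integral at level crossings is classical (Karandikar, 1995). Fukasawa (2014) gives sharp asymptotic bounds for step approximations of continuous semimartingale integrands.
- Randomly shifted geometric grids are standard in online algorithms (Kao et al., 1996).
- Our minimax formulation follows the structure-agnostic approach of Balakrishnan et al. (2023).
- For one outcome and fixed sampling times, the Gaussian problem behind our lower bound is a design problem of the type studied by Sacks and Ylvisaker (1966), where the constant $1/12$ also arises. We handle many outcomes and adaptive linear combinations through eigenvalue interlacing.

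Section 2 defines the parameter and the cost. Section 3 presents the estimator and the lower bound. Section 4 gives examples, and Section 5 discusses scope. All proofs are in the Supplemental Material.

## 2 Notation, target parameter, and cost

### 2.1 Counterfactual curves

We observe $n$ independent copies of $X=(L_1,A_1,\dots,L_\tau,A_\tau,L_{\tau+1})\sim P$. The covariates $L_t$ include a bounded numerical outcome $Y_t$. In $A_t=(Z_t,R_t,C_t)$, the treatment is $Z_t$, while $C_t$ indicates continued follow-up and $R_t$ indicates that $Y_{t+1}$ is measured. The history before $A_t$ is $H_t$. Quantities at visits after censoring are set to zero. We write $\|\cdot\|$ for the $L_2(P)$ norm and $|\cdot|$ for the Euclidean norm.

A policy is a known deterministic function $d$, and $Z_s^d=d(Z_s,H_s)$. Define

$$
\begin{aligned}
m_{t+1,t}(z,h)&=E[Y_{t+1}\mid C_t=R_t=1,Z_t=z,H_t=h],\\
m_{t+1,s}(z,h)&=E[m_{t+1,s+1}(Z^d_{s+1},H_{s+1})\mid C_s=1,Z_s=z,H_s=h],\quad s<t.
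\end{aligned}
$$

We abbreviate the values at $(Z_s,H_s)$ and $(Z_s^d,H_s)$ by $m_{t+1,s}$ and $m^d_{t+1,s}$. The target $\theta\in\mathbb R^\tau$ has entries $\theta(t+1)=E[m^d_{t+1,1}]$. It is the counterfactual curve under the identification assumptions used by Susmann et al. (2025).

Let $r_s$ be the conditional density ratio of $Z_s^d$ to $Z_s$ given $H_s$. The weights, assumed to exist and be bounded, are

$$
w_s=\frac{r_s(Z_s,H_s)\,C_s}{P(C_s=1\mid Z_s,H_s)},\qquad
v_s=\frac{R_s}{P(R_s=1\mid C_s=1,Z_s,H_s)},\qquad
W_s=\prod_{k\le s}w_k,
$$

with $W_0=1$. On uncensored histories,

$$
E[w_s\,g(Z_s,H_s)\mid H_s]=E[g(Z_s^d,H_s)\mid H_s] \tag{1}
$$

for every integrable $g$. The nuisance parameter is $\eta=(w,v,m)$.

### 2.2 Interventions and predictions

An *intervention* occurs when a subject who still has positive weight is censored or has their treatment changed by $d$. Define

$$
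I_s=\mathbf 1\{W_{s-1}>0\}\,\mathbf 1\{Z_s^d\ne Z_s\text{ or }C_s=0\},\qquad
V=\frac1\tau\sum_{t=1}^\tau\sum_{s\le t}E[I_s].
$$

We call $V$ the *intervention count*. It never exceeds $(\tau+1)/2$. For a static or dynamic regime, $d(z,h)$ does not depend on $z$. The first intervention then makes the weight zero, so $V\le1$.

Given fitted regressions $\hat m$, a *prediction* is one number

$$
\sum_{t=s}^\tau\alpha_t\,\hat m_{t+1,s}(z,h),
$$

where the estimator chooses $s$, $z$, $h$ and the real coefficients $\alpha_t$. The history $h$ need not occur in the sample. Our estimator uses only single entries $\hat m_{t+1,s}(z,h)$; allowing combinations strengthens the lower bound.

## 3 Trading variance for predictions

We first recall the standard estimator, then modify its weights, and finally show how close the modification is to optimal.

### 3.1 Standard doubly robust estimator

Put $\Delta_{t,s}=m^d_{t+1,s+1}-m_{t+1,s}$ for $s<t$, and $\Delta_{t,t}=v_t(Y_{t+1}-m_{t+1,t})$. The SDR estimator averages, at an estimate of $\eta$, the vector $\varphi$ with entries

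$$
\varphi_{t+1}(X;\eta)=m^d_{t+1,1}+\sum_{s\le t}W_s\Delta_{t,s}. \tag{2}
$$

The nonparametric efficiency bound is $\Sigma=\operatorname{Cov}\varphi(X;\eta)$. Let $\Sigma_0$ be the covariance matrix of the first terms $m^d_{t+1,1}$.

Each pair $s\le t$ requires at most $1+I_s$ predictions. The expected cost is thus at most $(\tau+1)/2+V$ per subject and outcome time.

### 3.2 Rounded doubly robust estimator

Fix $\gamma>0$. For $u\in[0,1)$, define $[0]_u=0$ and

$$
[w]_u=\frac{\gamma}{1-e^{-\gamma}}\exp\big\{\gamma\big(\lfloor\gamma^{-1}\log w+u\rfloor-u\big)\big\},\qquad w>0.
$$

This rounds $w$ to a geometric grid with offset $u$. Draw $U$ uniformly on $[0,1)$, independently of $X$. Set $\tilde W_0=1$ and $\tilde W_s=[W_s]_U$ for $s\ge1$. Let $\varphi^\gamma(X,U;\eta)$ be (2) with $\tilde W_s$ in place of $W_s$. Summation by parts gives

$$
\varphi^\gamma_{t+1}=\sum_{s\le t}\big(\tilde W_{s-1}m^d_{t+1,s}-\tilde W_s\,m_{t+1,s}\big)+\tilde W_t\big\{m_{t+1,t}+v_t(Y_{t+1}-m_{t+1,t})\big\}. \tag{3}
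$$

The $s$th summand vanishes unless there is an intervention or the rounded weight changes. Using the same offset at every visit makes such changes infrequent.

**Algorithm 1 (Rounded estimator).** The input is an estimate $\hat\eta$ with nonnegative weights, for example the time-smoothed fit of Susmann et al.

1. For each subject, draw an independent offset and round the estimated cumulative weights.
2. List the visits with an intervention or a change in rounded weight.
3. For each $t$, evaluate (3), requesting predictions only at visit $t$ and at listed visits $s\le t$.
4. Return the average $\hat\theta_\gamma$ over subjects.

The loss in precision is described by the strictly increasing function

$$
\psi(\gamma)=\frac\gamma2\coth\frac\gamma2=1+\frac{\gamma^2}{12}+O(\gamma^4).
$$

**Theorem 1 (Properties of the rounded estimator).** *Fix $P$, $\tau$ and $\gamma$.*

*(a) For every nuisance value $\eta'$ with nonnegative weights, $E[\varphi^\gamma(X,U;\eta')\mid X]=\varphi(X;\eta')$.*

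*(b) At the true $\eta$, the covariance of $\varphi^\gamma$ is*
$$\Sigma_\gamma=\Sigma_0+\psi(\gamma)(\Sigma-\Sigma_0)\preceq\psi(\gamma)\Sigma.$$

*(c) With the true weights, Algorithm 1 uses at most $n\tau(2+2V+V/\gamma)$ predictions in expectation.*

*(d) Suppose $\hat\eta$ is independent of the sample, uniformly bounded and $L_2(P)$-consistent, and that $P\varphi(\cdot\,;\hat\eta)-\theta=o_P(n^{-1/2})$. Then $\sqrt n(\hat\theta_\gamma-\theta)\rightsquigarrow N(0,\Sigma_\gamma)$. If also $\hat w_s=0$ wherever $w_s=0$, the number of predictions is at most $n\tau\{2+2V+V/\gamma+o_P(1)\}$.*

By (a), rounding leaves the bias unchanged, so it preserves sequential double robustness. The remainder condition in (d) concerns the unrounded transformation. It is the condition delivered by the usual product rates (Díaz et al., 2023). Part (d) applies fold by fold under cross-fitting.

For fixed $\tau$, training can in principle use a vanishing fraction of the subjects. Suppose the remainder is $o_P(k^{-1/2})$ with $k$ training subjects. Choose $\varepsilon_k\downarrow0$ so that it is at most $\varepsilon_kk^{-1/2}$ with probability tending to one. Then $k=\lceil\max(\sqrt n,n\varepsilon_{\lceil\sqrt n\rceil})\rceil=o(n)$ gives remainder $o_P(n^{-1/2})$. This is one reason to count the predictions made after training.

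### 3.3 Lower bound for black-box estimators

Fix $\bar w\ge2$ and a sequence $\delta_n\to0$ with $\sqrt n\,\delta_n\to\infty$. A *problem* is a triple $(P,d,\hat m)$. For $V>0$, let $\mathcal P_n(V,\tau)$ contain the problems with intervention count at most $V$, with $w_s,v_s\le\bar w$ and $\operatorname{tr}\Sigma>0$, and with

$$
\max_{s\le t}\|\hat m_{t+1,s}-m_{t+1,s}\|\le\delta_n(\operatorname{tr}\Sigma)^{1/2}.
$$

The regressions may therefore converge almost at the parametric rate.

An estimator receives the sample, the sample space (with outcomes in $\mathbb R$), the policy and the true weight functions. It may randomize and perform unlimited computation. It accesses $\hat m$ only through finitely many predictions, each of which may depend on the data and on earlier answers. It has *budget* $K$ if it uses at most $n\tau K$ predictions in expectation at every problem in the class. Define

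$$
\rho=\rho(K,V,\tau)=\liminf_{n\to\infty}\ \inf_{\hat\theta\text{ with budget }K}\ \sup_{\mathcal P_n(V,\tau)}\frac{n\,E|\hat\theta-\theta|^2}{\operatorname{tr}\Sigma}.
$$

**Theorem 2 (Minimax trade-off).** *If $0<V\le(\tau+1)/4$ and $K\ge0$, then*

$$
\rho\ \ge\ \max\left\{1,\ \ \frac{\psi\big(V/(K+V+1)\big)}{\psi\big(2V/(\tau+1)\big)},\ \ \frac{V}{K+1}\right\}.
$$

*For every $V>0$,*

$$
\rho\le
\begin{cases}
\psi(1)(3V+2)/K&\text{if }0<K\le3V+2,\\
\psi\big(V/(K-2V-2)\big)&\text{if }K>2V+2,\\
1&\text{if }K\ge(\tau+1)/2+V.
\end{cases}
$$

As $\tau\to\infty$, both sides involve the same function $\psi$, with budgets that differ by $3V+3$.

**Corollary 1.**

*(a) If $(1+V)/K\to0$ and $K/\tau\to0$, then*
$$\rho=1+\{1+o(1)\}\frac{V^2}{12K^2}.$$
*For fixed $V\in(0,1)$, this remains true when the class is restricted to a binary treatment and the static regime $d\equiv0$.*

*(b) If $0<V\le(\tau+1)/4$, then $\rho>1$ for $K<(\tau+1)/2-V-1$, and $\rho=1$ for $K\ge(\tau+1)/2+V$.*

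*(c) If $1\le K\le V\le(\tau+1)/2$, then $V/(4K)\le\rho\le6V/K$.*

## 4 Examples

**Static and dynamic regimes.** Here $V\le1$, even with censoring and sporadically measured outcomes. Theorem 1 gives the following guarantees for every $\tau$.

| $\gamma$ | Mean predictions per subject and outcome time | Increase in asymptotic variance |
|---|---|---|
| $1$ | at most 5 | at most 8.2% |
| $1/2$ | at most 6 | at most 2.1% |
| $1/3$ | at most 7 | at most 0.93% |

For comparison, take $\tau=365$ and a subject who follows the regime throughout. Direct evaluation of (2) uses an average of 183 predictions per outcome time.

**Frequent dose changes.** A policy that adjusts the natural dose at a constant fraction of visits can have $V$ of order $\tau$. Corollary 1(c) shows that a bounded worst-case loss then requires order $n\tau^2$ predictions. With a smaller budget, applying Algorithm 1 to a subset of subjects is optimal up to a constant factor.

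## 5 Discussion

In the black-box model, the quadratic prediction cost of the SDR curve estimator is necessary for exact efficiency. Once a small loss is allowed, the cost per outcome time is governed by the number of interventions. Random rounding attains the best leading constant in the range of Corollary 1(a).

The lower bound is a worst-case statement in which the law may vary with $n$. Its examples have numerical outcomes and covariates with many levels. It does not exclude savings from known structure in the regressions, such as linearity, or from access to other fitted functions. We have not determined the exact constant when $K$ is comparable to $1+V$, and we have not studied finite-sample running times.

## Supplemental Material

### S1 Random rounding

**Lemma 1.** *Let $U$ be uniform and $0<w\le w'$. Then*

$$
E[w]_U=w,\qquad E[w]_U^2=\psi(\gamma)w^2,\qquad
\Pr([w]_U\ne[w']_U)=\min\{1,\gamma^{-1}\log(w'/w)\}.
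$$

*For $0\le w\le w'$, also $E([w']_U-[w]_U)^2\le C_\gamma w'(w'-w)$, where $C_\gamma$ depends only on $\gamma$.*

*Proof.* The fractional part $F$ of $\gamma^{-1}\log w+U$ is uniform, and $[w]_U=w\gamma e^{-\gamma F}/(1-e^{-\gamma})$. Integration gives the two moments.

The rounded values differ exactly when a uniformly shifted interval of length $\gamma^{-1}\log(w'/w)$ contains an integer. This gives the probability, which by concavity of $1-e^{-x}$ is at most $(1-w/w')/(1-e^{-\gamma})$. The rounded values differ by at most $\gamma w'/(1-e^{-\gamma})$, and the last claim follows. The case $w=0$ follows from the second moment. ∎

### S2 Information in linear measurements

The lower bounds use the following treatment process. There is no censoring and no missing outcome. Fix $q\in(0,1/2]$ and $\epsilon\in[0,1)$. Each $Z_s$ is independent of the past, with

$$
P(Z_s=0)=1-q,\qquad P(Z_s=z)=q(1-\epsilon)\epsilon^{z-1}\quad(z\ge1).
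$$

The policy is $d(z)=\max(z-1,0)$. With $B_s=\mathbf 1\{Z_s>0\}$, the weights are

$$
w_s=\begin{cases}e^a,&B_s=0,\\ \epsilon,&B_s=1,\end{cases}
\qquad\text{where }e^a=1+\frac{q(1-\epsilon)}{1-q}\le2.
$$

For $\epsilon>0$, the intervention count is $q(\tau+1)/2$. For $\epsilon=0$, the treatment is binary and $d\equiv0$.

Let $\chi_s\in\{0,1\}$ be a function of $B_1,\dots,B_s$ that vanishes when $W_s=0$. Visit $s$ is *active* if $\chi_s=1$. We read $\chi_s/W_s$ as zero at inactive visits.

For one treatment path, let $\mathcal N=\{(s,t):\chi_s=1,\ s\le t\le\tau\}$, and let $N$ be its size. Let $u_t\in\mathbb R^{\mathcal N}$ indicate the pairs whose second coordinate is $t$. A *measurement* is a vector

$$
\ell(k,\alpha)_{s,t}=\mathbf 1\{s\le k\}\,\alpha_t/W_s,
$$

where $1\le k\le\tau$ and $\alpha\in\mathbb R^\tau$ is supported on $\{k,\dots,\tau\}$.

Take the $\tau$ *outcome measurements* $\ell(t,e_t)$, where $e_t$ is a coordinate vector, together with any $Q$ further measurements. Let $\Pi$ be the orthogonal projection onto their span, and put

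$$
\mathcal I=\sum_{t=1}^\tau|\Pi u_t|^2\le N.
$$

Section S3 identifies $\mathcal I$ as the Fisher information obtained from one subject.

A *run* is a maximal block of consecutive active visits along which $W_{s+1}=e^aW_s$. Let $D$ be the sum of $\tau-s_0+1$ over the first visits $s_0$ of the runs.

**Lemma 2.**

*(a) For $\gamma>0$, put $c=1-\tanh^2(\gamma/2)$ and $\kappa=\gamma/\psi(\gamma)-c\gamma$. Then $\kappa>0$ and*
$$\frac{a}{\psi(a)}\,\mathcal I\le caN+\kappa(Q+D).$$

*(b) If $\chi_s=B_s$ and $\omega=2^\tau\epsilon\in(0,1)$, then $\mathcal I\le Q+\tau+4\omega N$.*

*Proof.* **A matrix bound.** List all the measurements as $\ell(k_j,\alpha_j)$, and write $\Pi u_t=\sum_j\beta_{j,t}\,\ell(k_j,\alpha_j)$. Define the $\tau\times\tau$ matrices

$$
T_s=\sum_{j:\,k_j\ge s}\beta_j\alpha_j^\top .
$$

Then $(\Pi u_t)_{s,t'}=(T_s)_{t,t'}/W_s$. Let $S_s$ be the symmetric part of the principal submatrix of $T_s$ on $\{s,\dots,\tau\}$, and let $f(r)=2r-r^2$.

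We have $|\Pi u_t|^2=2\langle u_t,\Pi u_t\rangle-|\Pi u_t|^2$. Deleting rows and symmetrizing cannot increase the Frobenius norm. Summing over $t$ therefore gives

$$
\mathcal I\le\sum_{s\text{ active}}\operatorname{tr}f(S_s/W_s). \tag{4}
$$

**Interlacing.** For $x>0$, let $n_s(x)$ count the eigenvalues of $S_s$ above $x$, and set $n_{\tau+1}=0$. We use two standard facts about symmetric matrices (Horn and Johnson, 2013, Section 4.3):

- Deleting a row and the matching column lowers this count by zero or one.
- Adding a matrix with at most one positive and at most one negative eigenvalue changes it by at most one.

Let $Q_s$ be the number of further measurements with $k_j=s$. Delete row and column $s$ from $S_s$. The outcome measurement $\ell(s,e_s)$ contributes nothing to what remains. The result is therefore $S_{s+1}$ plus $Q_s$ matrices of the form

$$
\tfrac12(\beta\alpha^\top+\alpha\beta^\top)=\tfrac14(\beta+\alpha)(\beta+\alpha)^\top-\tfrac14(\beta-\alpha)(\beta-\alpha)^\top.
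$$

It follows that

$$
-Q_s\le n_s(x)-n_{s+1}(x)\le Q_s+1. \tag{5}
$$

**Part (a).** Define the potential

$$
\Phi(r)=\int_0^\infty\{f(re^{-y})-c\}_+\,dy.
$$

It vanishes for $r\le0$. For $r>0$ it equals $\int_0^r\{f(x)-c\}_+\,dx/x$, so it is continuous and nondecreasing.

With $\sigma=\tanh(\gamma/2)$, we have $f>c$ exactly on $(1-\sigma,1+\sigma)$, and $\log\{(1+\sigma)/(1-\sigma)\}=\gamma$. Hence

$$
\sup\Phi=\int_{1-\sigma}^{1+\sigma}(2-x-c/x)\,dx=2\sigma-c\gamma=\kappa>0.
$$

Let $a_k=\int_0^ae^{-ky}dy$ and $\lambda=a_1/a_2$. Since $a_1^2/a_2=a/\psi(a)$, every real $r$ satisfies

$$
\frac a{\psi(a)}f(r)=\int_0^af(\lambda re^{-y})\,dy\le ca+\Phi(\lambda r)-\Phi(\lambda re^{-a}).
$$

Apply this to each eigenvalue in (4). The constant terms add up to $caN$. On a run $s_0,\dots,s_1$, the potential terms add up to at most

$$
\operatorname{tr}\Phi\Big(\frac{\lambda S_{s_0}}{W_{s_0}}\Big)+\sum_{s=s_0}^{s_1-1}\left\{\operatorname{tr}\Phi\Big(\frac{\lambda S_{s+1}}{W_{s+1}}\Big)-\operatorname{tr}\Phi\Big(\frac{\lambda S_s}{W_{s+1}}\Big)\right\}.
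$$

The first term is at most $\kappa(\tau-s_0+1)$. For any $w>0$,

$$
\operatorname{tr}\Phi(\lambda S_s/w)=\int_0^\infty n_s(wx/\lambda)\,d\Phi(x).
$$

By (5), the $s$th difference is thus at most $\kappa Q_s$. Summing over runs proves (a).

**Part (b).** If no visit is active, then $\mathcal I=0$. Otherwise let $s_1<\dots<s_k$ be the active visits, and set $s_{k+1}=\tau+1$. Put $x_j=2W_{s_j}$ for $j\le k$, and $x_{k+1}=\omega x_k$. Then $x_{j+1}\le\omega x_j$ for all $j$.

Because $f(r)\le\min(1,2r)$ and $f(r)<0$ for $r>2$,

$$
f(y/W_{s_j})\le\mathbf 1\{x_{j+1}<y\le x_j\}+4\omega\qquad\text{for all }y\in\mathbb R.
$$

By (4), a shift of the summation index, and (5),

$$
\mathcal I-4\omega N\le\sum_{j=1}^k\{n_{s_j}(x_{j+1})-n_{s_j}(x_j)\}
\le\sum_{j=1}^k\{n_{s_j}(x_{j+1})-n_{s_{j+1}}(x_{j+1})\}\le Q+\tau.\qquad∎
$$

### S3 From predictions to linear measurements

**Lemma 3.** *Take a process from Section S2 with intervention count at most $V$ and $EN>0$. Suppose that $\mathcal I\le pQ+F$ for every treatment path and every choice of measurements, where $p\ge0$ is constant and $F$ is a function of $B_1,\dots,B_\tau$. Then*

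$$
\rho(K,V,\tau)\ge\frac{EN}{p\tau K+EF}.
$$

*This holds even if the class is restricted to this treatment process and policy.*

*Proof.* Put $b_t=\sum_{s\le t}E\chi_s$ and $b=\sum_tb_t=EN$. Choose $\zeta_n$ with $\zeta_n/\delta_n\to0$ and $\sqrt n\,\zeta_n\to\infty$. Fix a large $n$ and a parameter $\mu\in[-\zeta_n,\zeta_n]^\tau$.

The covariates will have $M$ levels. Until the last line of the proof, limits are taken as $M\to\infty$ with $n$ fixed. Constants $C$ depend only on $\tau$ and the process of Section S2.

**Step 1: A random problem.** A *node* of depth $s$ is a possible value $\nu$ of

$$
\nu_s=(J_1,B_1,\dots,J_s,B_s),\qquad J_k\in\{1,\dots,M\}.
$$

It determines $W_s$ and $\chi_s$; write $\chi(\nu)$ for the latter. Draw a table of independent standard normal variables $\xi_t(\nu,j)$, indexed by nodes of each depth $s$, labels $j\le M$, and times $t\ge s$. Put

$$
\Lambda(\nu,j)=\exp\Big[\chi(\nu)\sum_{t\ge s}\{\mu_t\xi_t(\nu,j)-\mu_t^2/2\}\Big],\qquad
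\bar\Lambda(\nu)=\frac1M\sum_j\Lambda(\nu,j).
$$

Given the table, define $P$ as follows. The label $J_1$ is uniform. Given the past, $J_{s+1}=j$ with probability $\Lambda(\nu_s,j)/\{M\bar\Lambda(\nu_s)\}$. With $G_{s,t}=\xi_t(\nu_s,J_{s+1})$, set $L_s=(J_s,Y_s)$, $Y_1=0$, and

$$
Y_{t+1}=\sum_{k\le t}\frac{\chi_kG_{k,t}}{W_k},\qquad
\hat m_{t+1,s}=\sum_{k<s}\frac{\chi_kG_{k,t}}{W_k}.
$$

The fit is defined at every history through its labels and treatments. As a function, it depends on the table but not on $\mu$.

**Step 2: The problem belongs to the class.** At each node, the averages over $j$ of $\Lambda$, $\Lambda\xi_t$ and $\Lambda\xi_t^2$ are averages of $M$ i.i.d. variables with all moments finite. By Markov's inequality with moment $2\tau+2$, each deviates from its mean by a fixed amount with probability $O(M^{-\tau-1})$.

There are $O(M^\tau)$ nodes. Hence $\bar\Lambda\to1$ in probability, uniformly over nodes. Likewise, uniformly over active nodes, the conditional mean and variance of $G_{s,t}$ tend to $\mu_t$ and $1$.

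By (1), $m_{t+1,s}=E[w_{s+1}\cdots w_tY_{t+1}\mid Z_s,H_s]$. Each weight is independent of the past and has mean one. Therefore

$$
\theta(t+1)=\sum_{s\le t}E[\chi_sG_{s,t}]\longrightarrow b_t\mu_t,
$$

and, where $W_s>0$,

$$
m_{t+1,s}-\hat m_{t+1,s}=\frac1{W_s}\sum_{k=s}^tE[\chi_kG_{k,t}\mid Z_s,H_s].
$$

Where $W_s=0$, this difference is zero. It is thus uniformly at most $C\zeta_n+o_P(1)$ in absolute value.

At $\hat m$, the transformation (2) equals $\sum_{s\le t}\chi_sG_{s,t}$. Subtracting the conditional means leaves a martingale whose variance tends to $b_t$. It follows that $|\operatorname{tr}\Sigma-b|\le C\zeta_n+o_P(1)$.

Since $\zeta_n/\delta_n$ is small, the problem lies in $\mathcal P_n(V,\tau)$ with probability tending to one.

**Step 3: A Gaussian approximation.** Let $\mathbb P_\mu$ be the joint law of the table and the sample. Define a second joint law $\mathbb Q_\mu$ as follows:

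- Draw the treatments as before.
- Draw all labels uniformly, conditioned on the event $\mathcal E$ that the $n$ baseline labels are distinct.
- Draw the table entries independently with unit variance. The entry $\xi_t(\nu,j)$ is normal with mean $\mu_t$ if $\nu$ is active and some subject visits $(\nu,j)$. Otherwise it is standard normal.

Outcomes are computed by the same formula. Take independent uniform labels and a standard normal table as the reference law. The two densities are then

$$
\prod_{i,s}\frac{\Lambda(\nu_{i,s},J_{i,s+1})}{\bar\Lambda(\nu_{i,s})}
\qquad\text{and}\qquad
\frac{\mathbf 1_{\mathcal E}}{\Pr(\mathcal E)}\prod_{i,s}\Lambda(\nu_{i,s},J_{i,s+1}).
$$

By Step 2 and $\Pr(\mathcal E)\to1$, the ratio $d\mathbb Q_\mu/d\mathbb P_\mu$ tends to one in $\mathbb P_\mu$-probability. The total variation distance $E_{\mathbb P_\mu}(1-d\mathbb Q_\mu/d\mathbb P_\mu)_+$ therefore tends to zero.

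**Step 4: The information available to an estimator.** Fix an estimator with budget $K$, and work under $\mathbb Q_\mu$. Let $\mathcal A$ collect the treatments, the labels, the estimator's random seed, and all table entries other than those at visited active pairs. The law of $\mathcal A$ does not depend on $\mu$.

Given $\mathcal A$, the vectors $G_i=(G_{i,s,t})_{(s,t)\in\mathcal N_i}$ are independent Gaussian vectors with identity covariance and means $\sum_t\mu_tu_{i,t}$. The observed outcomes are $Y_{i,t+1}=\langle\ell_i(t,e_t),G_i\rangle$.

Now consider a prediction at any history. A node records its whole past, and baseline labels are distinct. Hence the visited pairs along this history form an initial segment of one subject's path, possibly empty. If the segment has length $k\ge1$ and belongs to subject $i$, the prediction equals

$$
\langle\ell_i(k,\alpha),G_i\rangle
$$

plus a term determined by $\mathcal A$ and the request. If the segment is empty, only that term remains. Each prediction thus supplies at most one measurement of one subject.

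Stack the $G_i$ into $G$, and the $u_{i,t}$ into $u_t$. Apply Gram–Schmidt to the measurements in the order they are made, outcomes first, and discard those in the span of earlier ones. This gives at most $n\tau^2$ orthonormal vectors $o_j$. The estimate is a function of $\mathcal A$ and the values $\langle o_j,G\rangle$.

Each $o_j$, and each decision to stop, is determined by $\mathcal A$ and the earlier values. Given these, $\langle o_j,G\rangle$ is normal with mean $\sum_t\mu_t\langle o_j,u_t\rangle$ and variance one. The score for $\mu_t$ is therefore the martingale sum

$$
\sum_j\langle o_j,u_t\rangle\Big\langle o_j,\ G-\sum_{t'}\mu_{t'}u_{t'}\Big\rangle.
$$

Its variance is

$$
\mathcal J_t(\mu)=E\sum_j\langle o_j,u_t\rangle^2=E\sum_i|\Pi_iu_{i,t}|^2.
$$

Let $Q_{\rm tot}$ be the number of predictions. At most $\min(Q_{\rm tot},n\tau^2)$ of them are retained. By Step 2, this bounded variable has mean at most $n\tau K+o(1)$ under $\mathbb P_\mu$. By Step 3, the same holds under $\mathbb Q_\mu$. Applying the hypothesis of the lemma to each subject gives

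$$
\sum_t\mathcal J_t(\mu)\le n(p\tau K+EF)+o(1). \tag{6}
$$

**Step 5: The risk bound.** Give the coordinates of $\mu$ independent priors with density $\zeta_n^{-1}\cos^2\{\pi x/(2\zeta_n)\}$ on $[-\zeta_n,\zeta_n]$. Each prior has Fisher information $\pi^2/\zeta_n^2$.

The likelihood in Step 4 is smooth and its score has mean zero. Apply the van Trees inequality (Gill and Levit, 1995) with the other coordinates fixed, and then Jensen's inequality. For any statistic $\hat\vartheta_t$ of that experiment, this gives

$$
E(\hat\vartheta_t-b_t\mu_t)^2\ge\frac{b_t^2}{E\mathcal J_t(\mu)+\pi^2/\zeta_n^2},
$$

where expectations include the prior. By Cauchy–Schwarz,

$$
\sum_tE(\hat\vartheta_t-b_t\mu_t)^2\ge\frac{b^2}{\sum_tE\mathcal J_t(\mu)+\tau\pi^2/\zeta_n^2}. \tag{7}
$$

Let $\rho_n$ be the estimator's worst-case relative risk, which we may assume finite. Take $\hat\vartheta_t$ to be $\hat\theta(t+1)$ clipped to $[-b\zeta_n-1,\,b\zeta_n+1]$. With probability tending to one this interval contains $\theta(t+1)$, and then clipping cannot increase the error.

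By Step 2, for each $\mu$,

$$
E_{\mathbb P_\mu}\sum_t(\hat\vartheta_t-b_t\mu_t)^2\le\rho_n(b+C\zeta_n)/n+o(1).
$$

The loss is bounded, so Step 3 transfers this inequality to $\mathbb Q_\mu$. Integrate it and (6) over the prior, using bounded convergence. Letting $M\to\infty$ in (7) gives

$$
\rho_n(b+C\zeta_n)\ge\frac{b^2}{p\tau K+EF+\tau\pi^2/(n\zeta_n^2)}.
$$

This holds for every estimator with budget $K$. Let $n\to\infty$. ∎

### S4 Proof of Theorem 1

**(a)** The transformation (2) is affine in the cumulative weights, so the claim follows from Lemma 1.

**(b)** Let $\mathcal F_s=\sigma(U,H_s,Z_s,C_s)$ and $\mathcal F_{\tau+1}=\sigma(U,X)$. The term $m^d_{t+1,1}$ is $\mathcal F_1$-measurable. Each $\tilde W_s\Delta_{t,s}$ is $\mathcal F_{s+1}$-measurable and has mean zero given $\mathcal F_s$. Hence

$$
(\Sigma_\gamma-\Sigma_0)_{t,t'}=\sum_{s\le t\wedge t'}E[\tilde W_s^2\Delta_{t,s}\Delta_{t',s}].
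$$

The same identity holds for $\Sigma$ with $W_s$ in place of $\tilde W_s$. Lemma 1 gives $E[\tilde W_s^2\mid X]=\psi(\gamma)W_s^2$, which proves the formula. The inequality follows from $\psi\ge1$ and $\Sigma_0\succeq0$.

**(c)** Let $O_s=\mathbf 1\{Z_s^d=Z_s,\ C_s=1\}$. By (3), outcome $t+1$ needs at most

$$
2+2\sum_{s\le t}I_s+\sum_{s=2}^t\mathbf 1\{W_{s-1}>0\}\,O_s\,\mathbf 1\{\tilde W_s\ne\tilde W_{s-1}\} \tag{8}
$$

predictions. The initial 2 covers the first visit and the last term of (3).

For any measurable set $\mathcal B$ of fixed points of $d(\cdot,H_s)$, we have $P(Z_s^d\in\mathcal B\mid H_s)\ge P(Z_s\in\mathcal B\mid H_s)$. Thus $r_s\ge1$, and so $w_s\ge1$, almost surely on $\{O_s=1\}$. Since $E[w_s\mid H_s]=1$ on uncensored histories,

$$
E[O_s|\log w_s|\mid H_s]\le E[O_s(w_s-1)\mid H_s]\le1-E[O_s\mid H_s].
$$

By Lemma 1, the $s$th term in the last sum of (8) has mean at most $E[I_s]/\gamma$. Summing over $t$ and over subjects proves (c).

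**(d)** Let $P_n$ and $P$ also average over the offsets. By (a),

$$
\hat\theta_\gamma-\theta=(P_n-P)\varphi^\gamma(\eta)+(P_n-P)\{\varphi^\gamma(\hat\eta)-\varphi^\gamma(\eta)\}+\{P\varphi(\hat\eta)-\theta\}.
$$

Boundedness, consistency and the last claim of Lemma 1 give $\|\varphi^\gamma(\hat\eta)-\varphi^\gamma(\eta)\|=o_P(1)$. Chebyshev's inequality, conditional on $\hat\eta$, makes the middle term $o_P(n^{-1/2})$. The last term is $o_P(n^{-1/2})$ by assumption. The central limit theorem and (b) give the limit law.

For the cost, the extra assumption implies $\{\hat W_{s-1}>0\}\subseteq\{W_{s-1}>0\}$. For $s\ge2$ and $\hat W_{s-1}>0$, the rounded weight changes with probability $\min(1,|\log\hat w_s|/\gamma)$. This is a bounded continuous function of $\hat w_s\in[0,\infty)$, taking the value one at zero. By consistency, the per-subject bound in (c) holds conditionally on $\hat\eta$ up to $o_P(1)$. The counts are bounded and conditionally independent, so Chebyshev's inequality completes the proof. ∎

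### S5 Proofs of Theorem 2 and Corollary 1

**Upper bounds.** Run Algorithm 1 with the true weights. After averaging over $U$, each term of the first sum in (3) has mean zero by (1), for any $\hat m$ in the class. The last term has mean $E[W_tv_tY_{t+1}]=\theta(t+1)$. The estimator is therefore unbiased.

By (1), $\|\hat m^d_{t+1,s}-m^d_{t+1,s}\|\le\bar w^{1/2}\|\hat m_{t+1,s}-m_{t+1,s}\|$. Replacing $m$ by $\hat m$ thus changes $\varphi^\gamma$ by at most $C\delta_n(\operatorname{tr}\Sigma)^{1/2}$ in $L_2$, where $C$ depends only on $\tau$, $\gamma$ and $\bar w$. By Theorem 1(b), the relative risk is at most $\{\psi(\gamma)^{1/2}+C\delta_n\}^2$ throughout the class.

The three upper bounds now follow from these choices, whose costs are given by Theorem 1(c) and Section 3.1:

1. Take $\gamma=1$ and use only $\lfloor nK/(3V+2)\rfloor$ subjects.
2. Take $\gamma=V/(K-2V-2)$ and use all subjects.
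3. Use the unrounded estimator, to which the same argument applies with $\psi$ replaced by 1.

**Lower bounds.** Put $q=2V/(\tau+1)\le1/2$. For every $\epsilon>0$, the intervention count is then $V$.

First take $\chi_s\equiv1$ and $1-\epsilon=(1-q)(e^q-1)/q$. This lies in $(0,1)$ because $(1-q)e^q<1$, and it gives $a=q$. Lemma 3 with $\mathcal I\le N$ shows that $\rho\ge1$.

For this process, $aN=\tau V$. Runs start at visit 1 and at visits with $B_s=1$, so $ED\le\tau(1+V)$. Apply Lemmas 2(a) and 3 with $\gamma=V/(K+V+1)$:

$$
\rho\ge\frac{V}{\psi(a)\{cV+\kappa(K+V+1)\}}=\frac1{\psi(a)(c+\kappa/\gamma)}=\frac{\psi(\gamma)}{\psi(a)}.
$$

Next take $\chi_s=B_s$, so that $EN=\tau V$. For $0<\epsilon<2^{-\tau}$, Lemmas 2(b) and 3 give $\rho\ge V/(K+1+4\omega V)$. Letting $\epsilon\downarrow0$ gives $\rho\ge V/(K+1)$. This proves Theorem 2. ∎

**Corollary 1(a).** Both $V/(K+V+1)$ and $V/(K-2V-2)$ are asymptotic to $V/K$, which tends to zero. Also $2V/(\tau+1)=o(V/K)$. The expansion of $\psi$ gives the first claim.

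For the static regime, take $\epsilon=0$ and $\chi_s=\mathbf 1\{W_s>0\}$, so that $e^{-a}=1-q$. Choose $a$ to make the intervention count equal to $V$, that is,

$$
1-V=\frac1\tau\sum_{t=1}^\tau e^{-at}.
$$

The right side is at most $1/(\tau a)$. Hence $a=O(1/\tau)$, and $q\le1/2$ for large $\tau$.

Here $EI_s=q(1-q)^{s-1}$ and $E\chi_s=(1-q)^s$, so $EN=\tau V/(e^a-1)$. There is at most one run, so $D\le\tau$. Lemmas 2(a) and 3 give $\rho\ge\psi(\gamma)/\psi(a)$ with

$$
\gamma=\frac{a\,EN}{\tau(K+1)}=\frac a{e^a-1}\cdot\frac V{K+1}.
$$

Since $\gamma\sim V/K$ and $a=o(\gamma)$, the same expansion applies. The upper bound holds on every subclass.

**Corollary 1(b) and (c).** Part (b) follows from Theorem 2 because $\psi$ is strictly increasing. For (c), $\rho$ is nondecreasing in $V$, so the lower bound at $V/2$ gives $\rho\ge V/\{2(K+1)\}\ge V/(4K)$. The upper bound follows from $\psi(1)(3V+2)\le5\psi(1)V<6V$. ∎
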